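# Expressivity of Boltzmann Machines with Gaussian Weights and Learned Biases: A Threshold at the Spin-Glass Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning biases can make a network with frozen random weights universal. The original proofs, however, locate a copy of the target inside an exponentially wide network, and they control recurrent activity only for a finite time. We ask when biases can replace weights at polynomial cost, at stationarity, and at the standard weight scale. We settle this for Boltzmann machines with $N$ binary units and symmetric Gaussian weights of variance $g^2/N$. If $g\ge1$, then for any target machine with $n$ units and weights bounded by $B$, with high probability some biases reproduce its stationary distribution to total variation error $\varepsilon$, with $N=g^2\,\mathrm{poly}(n,B,1/\varepsilon)$. If $g<1$ is fixed, an explicit target with weights in $\{0,1\}$ needs $N>\exp(n^{1/10})$ for error $1/4$, with high probability and whatever the biases. Bias learning therefore matches weight learning up to polynomial overhead exactly from the spin-glass transition onward.

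## 1 Introduction

Williams et al. (2025) proved that feedforward and recurrent networks remain universal approximators when their weights are random and only their biases are learned. Their motivation was a question about the brain: how much of the work attributed to synaptic plasticity could be done by tonic inputs and firing thresholds? Their proofs find a sub-network whose weights happen to match the target, and then silence all other units. They name the scaling of the width and approximation in stationary distribution as open problems.

The scale of the weights is a further difficulty. In the usual model of a large circuit, weights have size $g/\sqrt N$, where $g$ is the gain. Every synapse is then weak, so no sub-network resembles a strongly coupled target. Yet Williams et al. observed numerically that bias learning can work at this scale, and that it succeeded on their oscillator task only for $g\ge1$.

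This paper treats the three issues together for the Boltzmann machine, the basic stochastic recurrent network. With frozen symmetric Gaussian weights, we prove that:

1. for $g\ge1$, biases alone reproduce the stationary distribution of any given Boltzmann machine with high probability, at a width polynomial in its size, its largest weight and the inverse error;
2. for fixed $g<1$, with high probability no biases approximate a certain simple target at polynomial width.

The second statement covers biases chosen with full knowledge of the weights. It comes from a structure theorem that holds simultaneously for all bias vectors.

### 1.1 Related works

**Machine Learning.** Boltzmann machines (Ackley et al., 1985) are universal when their weights are trained (Le Roux & Bengio, 2008). Efficient simulation of one spin model by another is studied by De las Cuevas & Cubitt (2016) and Reinhart & De les Coves (2026), and near-critical gadgets appear in Galanis et al. (2026). In these works the couplings are designed. Our construction only deletes hidden units, so it is also a strong lottery ticket theorem over units. Related feedforward results are due to Malach et al. (2020) and da Cunha et al. (2023).

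**Neuroscience.** Boltzmann distributions are a standard model of neural sampling (Buesing et al., 2011), and baseline inputs can move a random circuit between dynamical phases (Ogawa et al., 2023). Our results say when such inputs can select an arbitrary Boltzmann distribution in a circuit of polynomial size.

**Spin glasses.** Our network is the model of Sherrington & Kirkpatrick (1975) at inverse temperature $g$, in a field that may depend on the disorder. Rapid mixing for all fields at once is known for $g<1/2$ (Wang, 2026; see also Boban et al., 2026). Recent mixing and sampling results for the whole range $g<1$ concern zero field (OpenAI, 2026; Lee et al., 2026; Du et al., 2026). We need a weaker property than mixing, but we need it for all fields and all $g<1$.

Several tools are borrowed. Comparing the cube with the sphere goes back to Comets (1996), and we adapt the second-moment form of Du & Huang (2026). Following the mean-field equations of Thouless, Anderson & Palmer (1977; TAP) while information about a sample is revealed is an idea of El Alaoui et al. (2022), developed by Davies et al. (2026). Celentano (2024) proves local convexity by Gaussian comparison, Chen et al. (2023) control the TAP free energy uniformly, and Koehler et al. (2022) remove a few unstable directions by conditioning.

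## 2 Theory results

The network has state $x\in\{\pm1\}^N$. At each step a random unit $i$ is resampled with mean $\tanh(b_i+\sum_{j\ne i}W_{ij}x_j)$. For symmetric $W$ the stationary distribution is

$$\mu_{W,b}(x)\propto\exp\big(\tfrac12x^\top Wx+b\cdot x\big).\tag{1}$$

The weights $W_{ij}$, $i<j$, are independent $\mathcal N(0,g^2/N)$ and frozen. The diagonal does not affect (1), and we take it independent $\mathcal N(0,2g^2/N)$. The first $n$ units are *visible*. A *target* is a distribution $\pi=\mu_{K,\theta}$ on $\{\pm1\}^n$, with $K$ symmetric, $|K_{ij}|\le B$ for some $B\ge1$, and $\theta$ arbitrary. Targets with hidden units are covered by taking marginals.

**Definition 1.** A bias vector $b$ *$\varepsilon$-simulates* $\pi$ if the visible marginal of $\mu_{W,b}$ is within total variation distance $\varepsilon$ of $\pi$.

**Definition 2.** A gain $g>0$ is *efficiently universal* if there is a polynomial $P$ with the following property. For every target and every $\varepsilon\in(0,1/2)$, there is a width $N\le P(n,B,1/\varepsilon)$ at which, with probability at least $1-\varepsilon$, some $b$ $\varepsilon$-simulates the target.

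### 2.1 Gain at least one

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $g\ge1$ and $\varepsilon\in(0,1/2)$, and fix a target. If $N\ge g^2(2nB/\varepsilon)^{C_0}$, then with probability at least $1-\varepsilon$ some bias vector $\varepsilon$-simulates the target.*

The biases are explicit. They are obtained from eigendecompositions and one pass of rejection sampling.

**Proof Intuition:** We keep a *core* of hidden units just below criticality, so that its top $n$ eigenmodes respond strongly to input. We add a small *pool* of units, chosen so that their weights to these modes and to the visible units are slightly correlated. The pool pushes the modes almost to instability and ties them to the visible units. If the hidden units were Gaussian, integrating them out would leave the coupling $K$. The selected weights have a rotation-invariant law, and this lets us transfer the Gaussian calculation to binary units.

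### 2.2 Gain below one

A *measurement* of $x$ is a number $v\cdot x+Z$. Here $Z$ is a fresh standard Gaussian, and the unit vector $v$ may depend on what has already been observed.

**Proposition 1.** *Fix $g\in(0,1)$. There are constants $d,C$ such that, with probability tending to one as $N\to\infty$, the following holds for every $b\in\mathbb R^N$. For $x\sim\mu_{W,b}$ there are $d$ measurements $w\in\mathbb R^d$ and a function $\bar m(w)\in[-1,1]^N$ such that every set $I$ of at most $\sqrt N$ units satisfies*

$$\mathbb E\,\big|\,\mathbb E[x\mid x_I,w]-\bar m(w)\big|^2\le C\big(|I|+\log^8N\big).$$

Let $\pi_t$ be the target with $n=t^2$ units in $t$ groups of size $t$, with weight $1$ inside groups, weight $0$ between groups, and no biases.

**Theorem 2.** *Fix $g\in(0,1)$. With probability tending to one as $N\to\infty$, no bias vector $\tfrac14$-simulates $\pi_t$ for any $t$ with $\log^5N\le t\le\sqrt N$.*

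**Corollary 1.** *A gain $g>0$ is efficiently universal if and only if $g\ge1$.*

**Proof Intuition:** Biases can exploit accidents in $W$. But there are only $N$ biases, and Gaussian concentration shows that below gain one they can destabilize only boundedly many directions. We measure these directions and then reveal the units in random order. The solution of the stabilized TAP equations obeys almost the same recursion as the true conditional mean. The two nearly agree when one unit remains, so they nearly agree at the start. This gives Proposition 1. In contrast, $\pi_t$ holds $t$ independent bits, each of which moves $t$ units, and boundedly many measurements cannot account for them.

## 3 Discussion

In this model, inputs can do whatever synapses can do, at polynomial cost, precisely when the circuit is critical or supercritical. The construction suggests a role for criticality: it amplifies the weak correlations that selecting units can create. Above the transition, biases can tune the network back to criticality by silencing units. Below it, Proposition 1 limits every choice of biases.

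We note four limitations. First, the exponent $C_0$ is large and not optimized, and the probability in Theorem 1 refers to one target at a time. Second, the results concern representation. They do not bound the time needed to reach stationarity or show that gradient descent finds the biases. Third, the proofs use symmetric Gaussian weights, so they do not cover the deterministic networks in the experiments of Williams et al. Fourth, we do not determine for which $g<1$ universality holds at superpolynomial width.

## References

- Ackley, Hinton, Sejnowski (1985). A learning algorithm for Boltzmann machines. *Cognitive Science* 9.
- Boban, Li, Oveis Gharan (2026). Rank-1-perturbed trickledown theorems. arXiv:2609.13138.
- Buesing, Bill, Nessler, Maass (2011). Neural dynamics as sampling. *PLoS Comput. Biol.* 7.
- Celentano (2024). Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. *Ann. Probab.* 52.
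- Chen, Panchenko, Subag (2023). Generalized TAP free energy. *Comm. Pure Appl. Math.* 76.
- Comets (1996). A spherical bound for the Sherrington–Kirkpatrick model. *Astérisque* 236.
- da Cunha, d'Amore, Natale (2023). Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. arXiv:2311.09858.
- Davies, Lee, Sandhu, Shi (2026). Potential Hessian Ascent III. arXiv:2605.03718.
- De las Cuevas, Cubitt (2016). Simple universal models capture all classical spin physics. *Science* 351.
- Du, Huang (2026). Fluctuations of the Sherrington–Kirkpatrick free energy at critical temperature. arXiv:2607.02172.
- Du, Huang, Mohanty, Rajaraman (2026). Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- El Alaoui, Montanari, Sellke (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS*.
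- Erdős, Yau, Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229.
- Galanis, Štefankovič, Vigoda (2026). Critical window for approximate counting in dense Ising models. arXiv:2603.21406.
- Koehler, Lee, Risteski (2022). Sampling approximately low-rank Ising models. *COLT*.
- Le Roux, Bengio (2008). Representational power of restricted Boltzmann machines and deep belief networks. *Neural Comput.* 20.
- Lee, Sandhu, Shi (2026). Potential Hessian Ascent IV. arXiv:2609.30590.
- Malach, Yehudai, Shalev-Shwartz, Shamir (2020). Proving the lottery ticket hypothesis. *ICML*.
- Ogawa, Fumarola, Mazzucato (2023). Multitasking via baseline control in recurrent neural networks. *PNAS* 120.
- OpenAI (2026). A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase. Preprint, github.com/openai/math.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
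- Reinhart, De les Coves (2026). Going deep, reaching further. arXiv:2610.39731.
- Sherrington, Kirkpatrick (1975). Solvable model of a spin-glass. *Phys. Rev. Lett.* 35.
- Thouless, Anderson, Palmer (1977). Solution of "Solvable model of a spin glass". *Phil. Mag.* 35.
- Wang (2026). Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.
- Williams, Payeur, Ryoo, Jiralerspong, Perich, Mazzucato, Lajoie (2025). Expressivity of neural networks with random weights and learned biases. *ICLR*.

## A Mathematical Proofs

### A.1 Conventions and standard tools

Put $\sigma^2=g^2/N$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For vectors and matrices, $O(\cdot)$ refers to the first two. Sections A.2 and A.3 are independent, and each has its own notation.

We use Gaussian concentration, the Hanson–Wright inequality, the Sudakov–Fernique inequality for processes with equal means, and the Poincaré inequality $\operatorname{Var}f\le C\operatorname{Lip}(f)^2/M$ on $SO(M)$. We also use the following result.

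**Rigidity** (Erdős et al., 2012, Theorem 2.2). Fix $\kappa>0$. For large $M$, with probability at least $1-M^{-10}$, every eigenvalue $\lambda_j$ of an $M\times M$ Gaussian orthogonal matrix with off-diagonal variance $1/M$ is within $M^{\kappa-2/3}\min(j,M+1-j)^{-1/3}$ of its semicircle quantile.

In particular, the $M^{1/10}$ outermost eigenvalues on each side are within $M^{-1/2}$ of the edge. Also $\sum_jf(\lambda_j)$ is within $M^{1/100}\operatorname{Lip}(f)$ of its semicircle value.

### A.2 Proofs from Section 2.1

Constants $C,c$ are absolute here. Set $L=\sigma^{-2}\le N$ and $\eta=L^{-1/1000}$. Taking $C_0$ large, we may assume that $L$ is large, $n,B\le\eta^{-1/4}$ and $L^{-1/40}\le\varepsilon$. Adding a multiple of the identity to $K$ does not change $\pi$, so assume $0\preceq K\preceq\eta^{-1}$. Define

$$M_1=\lfloor(1-5\eta)L\rfloor,\quad M_2=\lfloor\eta L\rfloor,\quad M=M_1+M_2,$$

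$$a=M_1/L,\quad p=M_2/L,\quad\beta^2=a+p,\quad\lambda=1+\beta^2,$$

$$\Sigma=\begin{pmatrix}p^{-1}(\lambda-2\sqrt a-\eta^5)I_n&p^{-1}\eta^{5/2}K^{1/2}\\ p^{-1}\eta^{5/2}K^{1/2}&I_n\end{pmatrix}.$$

Since $\lambda-2\sqrt a=p+(1-\sqrt a)^2$, we have $\|\Sigma-I\|\le C\eta$.

**Selecting the units.** Fix $M_1$ hidden units as the core and $\lfloor4\eta L\rfloor$ others as candidates. Let the columns of $V$ be the top $n$ unit eigenvectors of the core weight matrix, with independent random signs. For a candidate $i$ put

$$\zeta_i=\sqrt L\,\big(V^\top W_{\mathrm{core},i},\,W_{\mathrm{visible},i}\big)\in\mathbb R^{2n}.$$

Let $\ell$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$. Accept $i$ with probability $\min(1,\ell(\zeta_i)/2)$. The pool consists of the first $M_2$ accepted candidates.

Let $A$ be the weight matrix of core and pool, and let $G$ be their $M\times n$ matrix of weights to the visible units. Pad $V$ with zero rows, and let $P_1,P_2$ project onto core and pool. Write $\mathbb P$ for the law that $(A,G,V)$ would have if the pool were fixed in advance. Let $\mathbb Q$ have density $\mathcal L=\prod_{i\in\mathrm{pool}}\ell(\zeta_i)$ relative to $\mathbb P$.

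**Lemma 1.** *The selection produces a law within total variation $1/L$ of $\mathbb Q$. Both $\mathcal L$ and $\mathbb Q$ are invariant under $(A,G,V)\mapsto(OAO^\top,OG,OV)$ for $O\in\mathcal O:=O(M_1)\times O(M_2)$.*

*Proof.* Given the core and $V$, the $\zeta_i$ are independent standard Gaussians, independent of all remaining components of $W$. Accepted vectors have relative density proportional to $\min(\ell,2)$. Since $|\log\ell(\zeta)|\le C\eta(n+|\zeta|^2)$, the event $\ell>2$ has probability at most $e^{-c/\eta}$ under $\mathcal N(0,\Sigma)$. So each accepted vector has law within $e^{-c/\eta}$ of $\mathcal N(0,\Sigma)$. The acceptance rate exceeds $0.4$, so the pool fills except with probability $e^{-c\eta L}$. Finally, $\mathbb P$ is invariant, and $\mathcal L$ depends only on the invariant matrix $\sum_i\zeta_i\zeta_i^\top$. ∎

**Lemma 2.** *Let $\chi=(\lambda-A)^{-1}$. The following $\mathcal O$-invariant event $\mathcal G$ has $\mathbb Q$-probability $1-O(L^{-1/20})$:*

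*(a) $\frac15\preceq\chi\preceq\eta^{-7}$ and $\log\mathcal L\le\eta^{5/2}L$;*

*(b) $|\operatorname{tr}P_j\chi-M_j|\le L^{1/10}$ and $\operatorname{tr}P_j\chi^2\le M_j/\eta$ for $j=1,2$, and $\log\det\chi\ge-\beta^2M/2-L^{1/10}$;*

*(c) $\|G^\top\chi G-K-\beta^2I\|\le L^{-1/4}$.*

*Proof.* Under $\mathbb Q$, the mean and variance of $\log\mathcal L$ are $O(M_2n\eta^2)$. Chebyshev's inequality gives its bound.

Let $A'$ be the compression of $A$ to the orthogonal complement of the columns of $V$. Let $\chi'=(\lambda-A')^{-1}$ on that space, extended by zero. Put $U=(I-VV^\top)AV$, which vanishes on the core. Block inversion gives

$$\chi=\chi'+(V+\chi'U)S^{-1}(V+\chi'U)^\top,\qquad S=\lambda-V^\top AV-U^\top\chi'U,\tag{2}$$

and $\det(\lambda-A)=\det(\lambda-A')\det S$.

First work under $\mathbb P$. The spectral edge of $A$ is $2\beta$, and $\lambda-2\beta=(1-\beta)^2\ge4\eta^2$. The semicircle averages of $(\lambda-t)^{-1}$, $(\lambda-t)^{-2}$ and $\log(\lambda-t)$ are $1$, $(1-\beta^2)^{-1}$ and $\beta^2/2$. Rigidity gives $\|\chi\|,\|\chi'\|\le\eta^{-2}$ and determines the three corresponding traces up to $L^{1/50}$. Given the eigenvalues, for $r=1,2$ the variable $\operatorname{tr}P_j\chi^r$ has mean $(M_j/M)\operatorname{tr}\chi^r$ and variance at most $C\|\chi\|^{2r}$, by the Poincaré inequality. Also $\chi-\chi'$ has rank at most $n$. Thus, with probability $1-O(L^{-1/20})$,

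$$\operatorname{tr}P_j\chi'=M_j+O(L^{1/20}),\quad\operatorname{tr}P_j\chi'^2\le\frac{M_j}{3\eta},\quad\log\det(\lambda-A')\le\frac{\beta^2M}2+L^{1/20}.\tag{3}$$

Rigidity also gives $\|A'\|\le2$ and $V^\top AV=2\sqrt a\,I+O(L^{-1/3})$. These conclusions, and the bound on $\chi'$, involve only the core, $V$ and $A'$. Their joint law is the same under $\mathbb Q$.

Condition on them under $\mathbb Q$. The rows of $F=(U\ G)$ are independent centered Gaussians, with covariance $\Sigma/L$ on the pool and $\operatorname{diag}(0,I)/L$ on the core. Each entry of $F^\top\chi'F$ has variance at most $C\|\chi'\|_F^2/L^2\le C/(\eta L)$. By (3) and Chebyshev's inequality, except with probability $O(L^{-1/4})$,

$$F^\top\chi'F=p\Sigma+a\operatorname{diag}(0,I)+O(L^{-1/3}),\qquad V^\top G=O(L^{-1/3}).$$

Hence, up to errors $O(L^{-1/3})$,

$$S=\eta^5I,\qquad G^\top(V+\chi'U)=\eta^{5/2}K^{1/2},\qquad G^\top\chi'G=\beta^2I.$$

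Substituting in (2) proves (c). Next, $\|\chi'U\|^2\le\|\chi'\|\,\|U^\top\chi'U\|\le C/\eta$, so $0\prec\chi\preceq C\eta^{-6}$. Moreover $\|U\|^2\le4\|U^\top\chi'U\|\le C\eta$, so $\lambda-A\preceq5$. This proves (a). The rank-$n$ term in (2) changes the quantities in (3) by $O(n\eta^{-14})$, which proves (b). ∎

For $s\in\{\pm1\}^n$ put $h=Gs$ and $H(x)=\frac12x^\top Ax+h\cdot x$. On $\mathcal G$ we have $|h|^2\le5h^\top\chi h\le\eta^{-2}$. Let $Z_s$ be the average of $e^H$ over $\{\pm1\}^M$. Let $\bar Z_s$ be its average over the product of spheres $|P_jx|^2=M_j$. Note that $\bar Z_s$ is $\mathcal O$-invariant.

We need the characteristic function of a quadratic form in $Y\sim\mathcal N(y_0,\Xi)$:

$$\mathbb Ee^{iY^\top TY}=\prod_l(1-2it_l)^{-1/2}\exp\frac{it_l\alpha_l^2}{1-2it_l}.\tag{4}$$

Here $t_l$ are the eigenvalues of $\Xi^{1/2}T\Xi^{1/2}$, and $\alpha_l$ are the coordinates of $\Xi^{-1/2}y_0$ in its eigenbasis. If $\Xi\succeq1/7$ and $T$ has $M_2$ singular values at least $c|\xi|$, the modulus of (4) is at most

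$$(1+c'|\xi|^2)^{-M_2/4}.\tag{5}$$

**Lemma 3.** *On $\mathcal G$ we have $\bar Z_s=(1+O(L^{-1/4}))\,z_0\,e^{h^\top\chi h/2}$, with $z_0$ independent of $s$. Also $\bar Z_s\ge\exp(M^2/(4L)-L^{1/5})$.*

*Proof.* Let $\rho$ be the density of $X\sim\mathcal N(\chi h,\chi)$, and let $\gamma$ be the standard Gaussian density. When $|x|^2=M$,

$$e^{H(x)}=(\det\chi)^{1/2}\,e^{\beta^2M/2}\,e^{h^\top\chi h/2}\,\rho(x)/\gamma(x).\tag{6}$$

The spherical average of $\rho/\gamma$ is $f/f_\circ$. Here $f$ and $f_\circ\le1$ are the densities of $(|P_1X|^2,|P_2X|^2)$ at $(M_1,M_2)$ under $\rho$ and $\gamma$.

Put $\Omega_{jj'}=2\operatorname{tr}(P_j\chi P_{j'}\chi)$, so that $cM_2\preceq\Omega\preceq CL/\eta$. By (4), the logarithm of the characteristic function of $(|P_jX|^2-M_j)_j$ is

$$-\tfrac12\xi^\top\Omega\xi+O\big(|\xi|L^{1/10}+|\xi|^3L\eta^{-21}+|\xi|\eta^{-9}\big).$$

For $|\xi|\le L^{-0.45}$ the error is $O(L^{-0.3})$. By (5), larger $\xi$ contribute at most $\exp(-L^{0.05})$ to the Fourier inversion. Therefore

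$$f=\frac{1+O(L^{-0.3})}{2\pi\sqrt{\det\Omega}}\ge\frac{c\eta}L.\tag{7}$$

The matrix $\Omega$ does not depend on $s$. Both claims now follow from (6) and Lemma 2(b). ∎

**Lemma 4.** *For every $s$, $\ \mathbb E_{\mathbb Q}\big[1_{\mathcal G}(Z_s/\bar Z_s-1)^2\big]\le CL^{-1/4}$.*

*Proof.* By invariance we may average over $\mathcal O$. This gives $\mathbb E_{\mathbb Q}[1_{\mathcal G}Z_s/\bar Z_s]=\mathbb Q(\mathcal G)$. It remains to bound the second moment by $\mathbb Q(\mathcal G)+CL^{-1/4}$.

A pair $x,x'$ has overlaps $q_j=x^\top P_jx'$. Let $P(q)$ be their probability mass function for independent uniform points of the cube. Let $u_\circ(q)$ be their density for independent uniform points of the product of spheres. For independent $X,X'\sim\rho$, let $\psi(q)$ be the joint density of their four squared block norms and two overlaps, evaluated at $(M_1,M_2,M_1,M_2,q)$. Then $u=\psi/f^2$ is a probability density on $\mathbb R^2$.

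Under $\gamma\otimes\gamma$, a pair is uniform on an $\mathcal O$-orbit given these six statistics. So (6) shows that, for cube points with $|q_j|<M_j$,

$$\mathbb E_O\,e^{H(Ox)+H(Ox')}/\bar Z_s^2=u(q)/u_\circ(q).$$

Pairs with overlap $q$ thus contribute $\mathbb E_{\mathbb Q}[1_{\mathcal G}P(q)u(q)/u_\circ(q)]$ to the second moment. The function $P$ is a product of binomial laws, and $u_\circ\propto\prod_j(1-q_j^2/M_j^2)^{(M_j-3)/2}$. For $|q_j|\le M_j/2$, Stirling's formula gives

$$P(q)/u_\circ(q)=4\exp O\Big(\sum_j(q_j^4/M_j^3+1/M_j)\Big).\tag{8}$$

*Small overlaps: both $|q_j|\le L^{0.6}$.* A linear combination of the six statistics with coefficients $\xi\in\mathbb R^6$ is a quadratic form with $M_2$ singular values at least $c|\xi|$. Fourier inversion and (5) give $|\nabla\psi|\le CM_2^{-7/2}$. By (7), $|\nabla u|\le CL^{-3/2}\eta^{-6}$. This region has $O(L^{1.2})$ lattice cells of area $4$, so the sum of $4u(q)$ over it is at most $1+L^{-1/4}$. By (8), its contribution is at most $\mathbb Q(\mathcal G)+CL^{-1/4}$.

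*Intermediate overlaps: not small, and both $|q_j|\le c_1\sqrt\eta M_j$.* Choose $j$ to maximize $D=q_j^2/M_j$, so that $D\ge L^{0.2}$. Let $Y=P_j(X-\operatorname{sign}(q_j)X')/\sqrt2$. It has covariance $P_j\chi P_j$, and at the point considered $|Y|^2=M_j-|q_j|$.

Tilt the law of $(X,X')$ by $e^{-t|Y|^2}$, with $t=\eta|q_j|/(4M_j)$. The tilted law is Gaussian with covariance at least $1/7$, so by (5) its six statistics have density at most $1$. Undoing the tilt and using Lemma 2(b),

$$\psi(q)\le e^{t(M_j-|q_j|)}\det(I+2tP_j\chi P_j)^{-1/2}\le e^{-t|q_j|+tL^{1/10}+t^2M_j/\eta}\le e^{-\eta D/16}.$$

The ratio (8) is at most $Ce^{Cc_1^2\eta D}$. For a small absolute $c_1$, this region contributes at most $L^Ce^{-\eta L^{0.2}/32}$.

*Large overlaps: some $|q_j|>c_1\sqrt\eta M_j$.* On $\mathcal G$, bound $\mathcal L$ by Lemma 2, $\bar Z_s$ by Lemma 3, and $|h\cdot x|$ by $\sqrt L/\eta$. We have

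$$\mathbb E_{\mathbb P}\,e^{(x^\top Ax+x'^\top Ax')/2}=e^{(M^2+(q_1+q_2)^2)/(2L)}.$$

With Hoeffding's bound for $P(q)$, each $q$ therefore contributes at most

$$\exp\Big(2\eta^{5/2}L+\frac{(q_1+q_2)^2}{2L}-\frac{q_1^2}{2M_1}-\frac{q_2^2}{2M_2}\Big).$$

Maximizing over the other overlap bounds the last three terms by

$$-\frac{q_j^2}{2M_j}\cdot\frac{L-M}{L-M+M_j}\le-\frac{c_1^2\eta}4\min(M_j,L-M)\le-c\eta^2L.$$

This dominates $2\eta^{5/2}L$, so the region is negligible. ∎

**Proof of Theorem 1.** Give each unselected hidden unit a bias so large that, with probability at least $1-1/L$, all of them equal $+1$. Give each selected hidden unit the bias that cancels the resulting input. Do the same for the visible units, and add $\theta$.

Up to error $1/L$, the visible marginal is proportional to $e^{\theta\cdot s+s^\top W_{\mathrm{vis}}s/2}Z_s$. The visible block $W_{\mathrm{vis}}$ has norm at most $L^{-1/3}$ except with probability $1/L$. By Lemmas 2(c) and 3, on $\mathcal G$ this expression is proportional to

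$$\pi(s)\,\big(1+O(L^{-1/5})\big)\,Z_s/\bar Z_s.$$

Lemma 4 and Markov's inequality give $\sum_s\pi(s)|Z_s/\bar Z_s-1|\le L^{-1/16}$ on $\mathcal G$, except with $\mathbb Q$-probability $O(L^{-1/16})$. By Lemmas 1 and 2, both the total variation error and the failure probability are $O(L^{-1/20})$, and hence at most $\varepsilon$. ∎

### A.3 Proofs from Section 2.2

Now $g<1$ is fixed, and constants may depend on it. "With high probability" means with probability tending to one. Put $\omega=\log N$. For a set $S$ of units write $\nu=|S|$ and $\lambda=\sqrt{\nu/N}$, and let $W_S$ be its weight matrix. Gaussian concentration and a union bound give, with high probability,

$$\|W_S\|\le C\lambda\sqrt{\log(e/\lambda^2)}\le C\sqrt\lambda\ \text{ for all nonempty }S,\qquad\max_i|W_{ii}|\le\omega/\sqrt N.\tag{9}$$

A *pinning* fixes the values of the units outside a *free set* $S$. The next lemma is the source of uniformity over biases.

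**Lemma 5.** *If $\Pr(W_S\in\mathcal E)\ge e^{-t}$, then except with probability $e^{-t}$ some $W'\in\mathcal E$ has $\|W_S-W'\|_F\le5\sigma\sqrt t$.*

*Proof.* The Frobenius distance to $\mathcal E$ is a $\sqrt2\sigma$-Lipschitz function of standard Gaussians. Its lower tail bound forces its mean to be at most $2\sigma\sqrt t$. Its upper tail bound then gives the claim. ∎

**Lemma 6.** *For each $\epsilon>0$ there are $\tau>0$ and $k$ such that, with high probability, the following holds. Let $\mu$ be any $\mu_{W,b}$ conditioned on any pinning. There is a subspace $U$ of dimension at most $k$ such that every law $\rho$ with $\mathrm{KL}(\rho\|\mu)\le\tau N$ has mean within $\epsilon\sqrt N$ of $U$.*

*Proof.* Let $\alpha>0$ be small. Write $o_\alpha$ for quantities that vanish uniformly as $N\to\infty$ and then $\alpha\to0$. Put $\mathcal F(\rho)=\frac12\mathbb E_\rho x^\top Wx+\mathrm{Ent}(\rho)$, with Shannon entropy.

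*Step 1: a second moment.* Fix $m$ in the grid $(\alpha\mathbb Z\cap[-1+\alpha,1-\alpha])^N$. Let $p$ be the product law with mean $m$. Put $z=x-m$, $q=x\cdot x'-|m|^2$ and $\kappa=(1-g^2)/8$. Since $z\cdot z'=q-m\cdot z-m\cdot z'$, some constant $C_1$ satisfies

$$(g^2/2+\kappa)(z\cdot z')^2\le\tfrac{1+g^2}4q^2+C_1(m\cdot z)^2+C_1(m\cdot z')^2.$$

Define

$$H(x)=\tfrac12z^\top Wz-\tfrac{\sigma^2}4|z|^4-\tfrac{C_1}N(m\cdot z)^2,$$

$$Y=\mathbb E_pe^H,\qquad Y_2=\mathbb E_{p\otimes p}e^{H(x)+H(x')+\kappa(z\cdot z')^2/N}.$$

Averaging over $W$ gives $\mathbb EY\ge e^{-C_1}$ by Jensen's inequality. It also gives $\mathbb EY_2\le\mathbb Ee^{(1+g^2)q^2/(4N)}\le C$, because $q$ is sub-Gaussian with variance proxy $N$. As $Y^2\le Y_2$, the Paley–Zygmund and Markov inequalities show that $\{Y\ge c,\ Y_2\le C\}$ has probability at least $c$.

By Lemma 5, with high probability every grid point has a matrix $W'$ in its event with $\|W-W'\|_F\le C\sqrt{\log(2/\alpha)}$. From now on, $H,Y,Y_2$ are formed with $W'$.

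Let $\Phi(m)=\frac12m^\top Wm+\mathrm{Ent}(p)+\frac{\sigma^2}4(N-|m|^2)^2$. If $\|\mathbb E_\rho zz^\top\|_F\le\sqrt\alpha N$, then

$$\mathcal F(\rho)=\Phi(m)+\mathbb E_\rho H-\mathrm{KL}(\rho\|p)+o_\alpha N.\tag{10}$$

To check this, expand $x=m+z$ and use $|z|^2=N-|m|^2-2m\cdot z$. Terms linear in $z$ are controlled by $|\mathbb E_\rho z|\le\alpha^{1/4}\sqrt N$ and $|\operatorname{artanh}m_i|\le\log(2/\alpha)$. The remaining errors pair $\mathbb E_\rho zz^\top$ with $W-W'$ or with $mm^\top/N$.

The law $\rho_*=e^Hp/Y$ has $\|\mathbb E_{\rho_*}zz^\top\|_F^2\le(N/\kappa)\log(Y_2/Y^2)\le CN$, by Jensen's inequality. So (10) gives $\mathcal F(\rho_*)\ge\Phi(m)-o_\alpha N$.

*Step 2: there are few states.* Call $\rho$ a *state* if $\|\operatorname{Cov}\rho\|_F\le\alpha N$ and $\mathrm{KL}(\rho\|\mu)\le\alpha N$. We claim that, for small $\alpha$, only boundedly many states can have means pairwise $\epsilon\sqrt N$ apart.

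Otherwise Ramsey's theorem gives $r=\lceil\alpha^{-2}\rceil$ such states $\rho_l$ whose means $m_l$ have all pairwise inner products within $\alpha N$ of one another. Centering their Gram matrix shows that the empirical covariance of the $m_l$ has Frobenius norm at most $3\alpha N$. Let $\bar\rho$ be the uniform mixture, and let $m$ be a grid point nearest to its mean. Then (10) applies to $\bar\rho$.

The Gibbs variational principle for $\rho_l\otimes\rho_l$ gives

$$2\big(\mathbb E_{\rho_l}H-\mathrm{KL}(\rho_l\|p)\big)+\kappa|m_l-m|^4/N\le\log Y_2\le C.$$

All but at most one $m_l$ are at distance at least $\epsilon\sqrt N/2$ from $m$. Mixing lowers the average relative entropy by at most $\log r$. Hence $\mathcal F(\bar\rho)\le\Phi(m)-\kappa\epsilon^4N/64+o_\alpha N$.

Randomly flip coordinates of a sample of $\rho_*$, at most $2\alpha N$ of them on average, to get a law $\tilde\rho$ with exactly the mean of $\bar\rho$. This changes the energy and the entropy by $o_\alpha N$. Since the means agree, $\tilde\rho$ respects the pinning, and the biases cancel in

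$$\alpha N\ge\mathrm{KL}(\bar\rho\|\mu)-\mathrm{KL}(\tilde\rho\|\mu)=\mathcal F(\tilde\rho)-\mathcal F(\bar\rho)\ge(\kappa\epsilon^4/64-o_\alpha)N.$$

This is impossible for small $\alpha$. Let $U$ be the span of the means of a maximal separated family of states.

*Step 3: general laws.* We use the pinning argument of Raghavendra & Tan (2012). Revealing a random coordinate raises the expected squared norm of the mean by at least $\|\operatorname{Cov}\|_F^2/N$, and this squared norm never exceeds $N$. So for some set $T$ of bounded size, $\rho(\cdot\mid x_T)$ meets the covariance condition with probability at least $1-\epsilon$. Its expected relative entropy to $\mu$ is at most $\tau N+|T|$. With $\tau=\alpha\epsilon/2$, it is therefore a state with probability at least $1-2\epsilon$. The mean of $\rho$ is then within $3\epsilon\sqrt N$ of $U$. Rescale $\epsilon$. ∎

For $m\in[-1,1]^N$ define $D_m=\operatorname{diag}(1-m_i^2)$ and the TAP map

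$$\Psi(m)=Wm-\sigma^2(N-|m|^2)m,\qquad\nabla\Psi(m)=W-\sigma^2(\operatorname{tr}D_m)I+2\sigma^2mm^\top.$$

Given a pinning, let $\phi(u)_i$ be $\tanh u_i$ for $i\in S$, and the pinned value otherwise.

**Lemma 7.** *There are $\epsilon_0,\epsilon_1>0$ such that, with high probability, every center $m^\circ\in[-1,1]^N$ has a symmetric matrix $Q$ of bounded rank and norm with the following property. Let $\mathcal B$ be the part of $[-1,1]^N$ within $\epsilon_0\sqrt N$ of $m^\circ$. For any pinning and any $b'$, put $\Gamma(m)=b'+\Psi(m)+Qm$ and $F(u)=u-\Gamma(\phi(u))_S$ for $u\in\mathbb R^S$.*

*(i) If $\phi(u),\phi(u')\in\mathcal B$, then $|u-u'|\le C|F(u)-F(u')|$ and $\|\nabla F(u)^{-1}\|\le C$.*

*(ii) If $|m-m^\circ|\le\epsilon_0\sqrt N/2$ and $r:=|m-\phi(\Gamma(m))|\le\epsilon_1\sqrt N$, then $\phi\circ\Gamma$ has a unique fixed point $\hat m$ in $\mathcal B$, and $|m-\hat m|\le Cr<\epsilon_0\sqrt N/2$.*

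*Proof.* Fix a diagonal $0\preceq D_1\preceq I$ and let $a=\sigma^2\operatorname{tr}D_1\le g^2$. Consider all $v=D^{1/2}e$, where $|e|\le1$, $0\preceq D\preceq I$ is diagonal, and $\|D-D_1\|_F\le5\epsilon_0\sqrt N$.

For a standard Gaussian vector $\xi$, the increments of $2\sigma|v|\,\xi\cdot v$ dominate those of $v^\top Wv$. Indeed, their variances differ by

$$2\sigma^2\big[(|v|^2-|v'|^2)^2+2(|v||v'|-v\cdot v')^2\big].$$

Also $(\xi\cdot v)^2\le\xi^\top D_1\xi+5\epsilon_0\sqrt N\,(\sum_i\xi_i^4)^{1/2}$. The Sudakov–Fernique inequality therefore gives

$$\mathbb E\sup_v\,v^\top(W-a)v\le\max_{0\le t\le g}(2t-t^2)+C\sqrt{\epsilon_0}+o(1).$$

The maximum equals $1-4c_0$, where $c_0=(1-g)^2/4$. For small $\epsilon_0\le c_0/12$, concentration yields

$$\sup_v\,v^\top(W-a)v\le1-3c_0\quad\text{with probability at least }1-e^{-cN}.\tag{11}$$

Apply Lemma 5 to (11), with $D_1=D_{m_1}$, for all $m_1$ in an $\epsilon_0\sqrt N$-net of size $e^{CN}$. This gives matrices $W'$ with $\|W'-W\|_F\le C$. Take the net point $m_1$ nearest to $m^\circ$. Form $Q$ by deleting the eigenvalues of $W'-W$ of modulus at most $c_0$, and then subtracting $2\sigma^2m_1m_1^\top$. On $\mathcal B$ we have $\|\nabla\Psi(m)-\nabla\Psi(m_1)\|\le12\epsilon_0$. Hence

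$$D^{1/2}\nabla\Gamma(m)D^{1/2}\preceq1-c_0\quad\text{if }m\in\mathcal B\text{ and }\|D-D_{m^\circ}\|_F\le3\epsilon_0\sqrt N.$$

For (i), write $F(u)-F(u')=(I-HD)(u-u')$. Here $D$ holds the chord slopes of $\phi$, and $H$ averages $(\nabla\Gamma)_{SS}$ over a segment in $\mathcal B$. By the mean value theorem, $D$, extended by zero, meets the condition above. So

$$(I-HD)^{-1}=I+HD^{1/2}(I-D^{1/2}HD^{1/2})^{-1}D^{1/2}$$

is bounded. Taking $u'=u$ bounds $\nabla F^{-1}$.

For (ii), start at $u^0=\Gamma(m)_S$, where $|F(u^0)|\le Cr$. Solve $F(u^t)=(1-t)F(u^0)$ by continuation for $0\le t\le1$. By (i) the path has length at most $Cr$, so its image stays in $\mathcal B$ if $\epsilon_1$ is small. Uniqueness follows from (i). ∎

Small free sets need no correction. By (9), there is $c_1\in(0,1/2)$ such that $\|(\nabla\Psi)_{SS}\|\le1/2$ on the pinned face whenever $\nu\le c_1N$. There we take $Q=0$. The fixed point exists and is unique by contraction, and (i) holds everywhere.

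**Lemma 8.** *With high probability, for every nonempty $S$ and every $D=\operatorname{diag}(d_i)$ on $S$ with $0\le d_i\le1$, there is a matrix $R$ with the following properties. With $a=\sigma^2\operatorname{tr}D$ and $X=I+DR$,*

$$\|R\|\le C\lambda,\qquad\max_{i,l}|R_{il}|\le\frac\omega{\sqrt N},\qquad\|R-(W_S-a)X\|_F\le\omega\lambda,$$

$$\max_i\Big|\sum_lR_{il}^2d_l-\sigma^2\operatorname{tr}(XDX^\top)\Big|\le\frac\omega{\sqrt N}.\tag{12}$$

*Proof.* First fix $S$ and $D$. Take $H=W_S-a$, $X=(I-DH)^{-1}$ and $R=HX$. By (11), $X$ is bounded, and so is the analogous matrix $X^{(i)}$ with unit $i$ removed. With probability at least $0.9$ we have $\|H\|\le C\lambda$, which bounds $\|R\|$.

Let $y$ be column $i$ of $W_S$ without its diagonal entry. It is independent of $X^{(i)}$. Block inversion gives

$$R_{il}=(y^\top X^{(i)})_l1_{l\ne i}+\epsilon_i(1_{l=i}+d_iR_{il}),\qquad\epsilon_i=y^\top X^{(i)}Dy+W_{ii}-a.\tag{13}$$

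Let $\zeta=\sqrt{\log N/N}$. The difference $X-X^{(i)}$ has bounded rank and norm. Gaussian tails and the Hanson–Wright inequality therefore give, except with probability $N^{-5}$, for all $i,l$,

$$(y^\top X^{(i)})_l=O(\zeta),\qquad y^\top X^{(i)}DX^{(i)\top}y=\sigma^2\operatorname{tr}(XDX^\top)+O(\zeta),\qquad\epsilon_i=\bar\epsilon+O(\zeta).$$

Here $\bar\epsilon=\sigma^2\operatorname{tr}(XD)-a=\sigma^2\sum_id_i^2R_{ii}$. Suppose $|\bar\epsilon|$ is below a small constant. Since $R_{ii}=\epsilon_i/(1-d_i\epsilon_i)$ and $\sigma^2\nu\le g^2$, we get $|\bar\epsilon|\le g|\bar\epsilon|+O(\zeta)$, so $\bar\epsilon=O(\zeta)$.

To remove the supposition, apply this to $tD$ for $t=0,1/N,\dots,1$. At $t=0$ we have $\bar\epsilon=0$, and consecutive values differ by $O(1/N)$. Now (13) gives the entrywise bound and (12), with errors $O(\zeta)$. So all bounds hold for this $R$ with probability at least $1/2$.

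For each $\nu$, there are at most $(2N^4)^\nu$ pairs $(S,D)$ with entries in $N^{-3}\mathbb Z$. By Lemma 5, with high probability each pair has a good matrix $W'$ with $\|W'-W_S\|_F\le C\lambda\sqrt{\log N}$. Use the $R$ built from $W'$. Then $R-(W_S-a)X=(W'-W_S)X$. Rounding a general $D$ adds errors $O(N^{-2})$. ∎

The next lemma shows that pinning a random unit moves the fixed point almost as it moves a true conditional mean.

**Lemma 9.** *Assume (9) and the conclusions of Lemmas 7 and 8. Let $\hat m$ be a fixed point of $\phi\circ\Gamma$. Suppose that either $2\le\nu\le c_1N$ and $Q=0$, or $\nu>c_1N$ and $|\hat m-m^\circ|\le\epsilon_0\sqrt N/2$. Let $(\xi_l)_{l\in S}$ be random signs with mean $\hat m_S+\delta$. Let $\Delta^l$ be the change in the fixed point when unit $l$ is also pinned, to $\xi_l$. Then*

$$\Big|\sum_{l\in S}\mathbb E\Delta^l-\delta\Big|\le C\sqrt\lambda\,|\delta|+C\omega^3\lambda.$$

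*Proof.* Restrict all vectors to $S$. Write $m=\hat m$, $u=\Gamma(m)$, $D=D_m$ and $H=(\nabla\Gamma(m))_{SS}$, and take $a,R,X$ from Lemma 8. We have $\|H\|\le C\sqrt\lambda$ and $\|H-(W_S-a)\|_F\le C\lambda$. The following expansion is exact:

$$\Gamma(m+\Delta)-\Gamma(m)=H\Delta+\sigma^2|\Delta|^2m+\sigma^2(2m\cdot\Delta+|\Delta|^2)\Delta.\tag{14}$$

*First order.* Put $z_l=\xi_l-m_l$ and $\varrho_l=|(R-HX)_{:l}|+\omega/\sqrt N$, where $:l$ denotes column $l$. Then $\sum_l\varrho_l^2\le C\omega^2\lambda^2$.

After pinning $l$, try the field $u+z_lR_{:l}$. Its image under the new $\phi$ is $m+z_lX_{:l}+O(\omega/\sqrt N)$. By (14), $F$ is $O(\varrho_l)$ there. Lemma 7(i) then gives

$$\Delta^l=z_lX_{:l}+O(\varrho_l),\qquad v^l:=\Gamma(m+\Delta^l)-\Gamma(m)=z_lR_{:l}+e^l,\quad|e^l|\le C\varrho_l.\tag{15}$$

*Second order.* We have $\Delta^l_l=z_l$. For $i\ne l$, Taylor's theorem for $\tanh$ gives

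$$\Delta^l_i=d_iv^l_i-d_im_i(v^l_i)^2+O(|v^l_i|^3).$$

By (15) and Lemma 8, the vectors $(v^i_i)_i$ and $(\sum_l|v^l_i|^3)_i$ are $O(\omega^3\lambda)$. Put $\bar\Delta=\sum_l\mathbb E\Delta^l$, $\bar v=\sum_l\mathbb Ev^l$ and $y_i=\sum_l\mathbb E(v^l_i)^2$. Summing over $l$,

$$\bar\Delta=\delta+D\bar v-D(m_iy_i)_i+O(\omega^3\lambda).\tag{16}$$

Let $t=\sigma^2\operatorname{tr}(XDX^\top)$, and note that $\mathbb Ez_l^2=d_l-2m_l\delta_l$. The matrix $(R_{il}^2)$ has row and column sums at most $C\lambda^2$, and hence norm at most $C\lambda^2$. Terms containing $e^l$ contribute $O(\omega^2\lambda)$ to $y$, by Cauchy–Schwarz in each row. So (12) gives

$$y=t\mathbf 1+O(\lambda^2|\delta|+\omega^2\lambda).$$

Likewise $\sigma^2\sum_l\mathbb E|\Delta^l|^2=t+O\big(\sigma^2\sqrt\nu(|\delta|+\omega^2\lambda)\big)$. The matrix with columns $\Delta^l$ has norm at most $C\omega$, so the last term of (14) sums to $O(\sigma^2\omega^3\sqrt\nu)$. As $|m|\le\sqrt\nu$,

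$$\bar v=H\bar\Delta+tm+O(\lambda^2|\delta|+\omega^3\lambda).$$

The two terms $tDm$ cancel in (16), leaving

$$(I-DH)\bar\Delta=\delta+O(\lambda^2|\delta|+\omega^3\lambda).$$

The inverse of $I-DH$ is bounded by Lemma 7(i), so it equals $I+O(\sqrt\lambda)$. ∎

**Proof of Proposition 1.** Choose $\epsilon$ small compared with the constants of Lemma 7, and take $\tau\le\epsilon^2$ from Lemma 6. Let $k$ bound both the dimension in Lemma 6 and the rank in Lemma 7. Fix $W$ satisfying (9) and Lemmas 6–8, and fix $b$ and $I$.

*The process.* Reveal $x$ in stages $0,\dots,J$. Stage $0$ reveals $x_I$. Later stages reveal the other units one at a time, in an independent uniform order. Each of stages $1,\dots,J-1$ reveals at most $\tau N/4$ units, and together they leave $\lfloor c_1N\rfloor$ free. Stage $J$ continues until one unit is free. We can take $J$ bounded. Let $\phi_j$ describe the pinning at the start of stage $j$.

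Each stage $j<J$ opens with $2k$ measurements, padding bases where necessary.

1. Let $\mu_j$ be $\mu_{W,b}$ conditioned on the current pinning. Measure $x$ along an orthonormal basis of its subspace $U_j$ from Lemma 6. Let $m_j^\circ$ be the conditional mean of $x$ given everything observed.
2. Take $Q_j$ from Lemma 7 with center $m_j^\circ$, and let $V_j$ be an orthonormal basis of its range. Measure $w_j=V_j^\top x+Z_j$.

Set $\Gamma_j(m)=b+\Psi(m)+Q_j(m-V_jw_j)$ for $j<J$, and $\Gamma_J=b+\Psi$. Any later conditional mean $m$ satisfies $V_j^\top m-w_j=-\mathbb E[Z_j\mid\text{observations}]$. Therefore

$$\mathbb E|Q_j(m-V_jw_j)|^2\le C.\tag{17}$$

Let $m_j$ be the conditional mean after the opening measurements of stage $j$, if there are any. Put $r_j=|m_j-\phi_j(b+\Psi(m_j))|$. We prove $\mathbb Er_j^2\le C\omega^8$ for $j=J,\dots,1$.

*Recursion within a stage.* Suppose that, on an event decided by the opening of stage $j\ge1$, Lemma 9 applies throughout the stage. Let $\delta$ be the conditional mean minus the fixed point of $\phi\circ\Gamma_j$. When $\nu$ units are free, put $e_\nu^2=\mathbb E|\delta|^2/\nu$, with the expectation restricted to that event.

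Let $\delta^l$ be the new value of $\delta$ if unit $l$ is revealed next. Conditional means form a martingale, so given the past,

$$\sum_l\mathbb E\delta^l=\nu\delta-\sum_l\mathbb E\Delta^l.$$

Since $\delta^l_l=0$, Cauchy–Schwarz in each coordinate gives $|\sum_l\mathbb E\delta^l|^2\le(\nu-1)\sum_l\mathbb E|\delta^l|^2$. Lemma 9 and Minkowski's inequality now yield

$$e_\nu\le e_{\nu-1}+\frac C{\nu-1}\Big((\nu/N)^{1/4}e_\nu+\frac{\omega^3}{\sqrt N}\Big).$$

The sum $\sum_{\nu\le N}\nu^{-1}(\nu/N)^{1/4}$ is bounded, so

$$e_{\mathrm{start}}\le C\big(e_{\mathrm{end}}+\omega^4/\sqrt N\big).\tag{18}$$

*The last stage.* When only unit $i$ is free, its conditional mean is

$$\tanh\Big(b_i+\sum_{l\ne i}W_{il}x_l+\sum_vv_i(Z_v+v_ix_i)\Big).$$

The last sum runs over the boundedly many measurement vectors $v$, with noises $Z_v$. Given these, $i$ is uniform among $\lfloor c_1N\rfloor$ units, so that sum has second moment $O(1/N)$. The fixed point has the same form with that sum replaced by $O(|W_{ii}|+1/N)$. Thus $e_1\le C\omega/\sqrt N$. By (18) and the Lipschitz continuity of $\Psi$, we get $\mathbb Er_J^2\le C\omega^8$.

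*Earlier stages.* Let $j<J$ and assume $\mathbb Er_{j+1}^2\le C\omega^8$. We first show that

$$\Pr\big(|m_{j+1}-m_j^\circ|>3\epsilon\sqrt N\big)\le C/N.\tag{19}$$

Condition on the order of the units and on the pinning at the start of stage $j$. Each of the two means is then that of $\mu_j$ given further data: boundedly many measurements and at most $\tau N/4$ units. The likelihood of these data given $x$ is at most $1$, relative to the product of Lebesgue and counting measure.

Except with probability $e^{-cN}$, all measurements lie in $[-2\sqrt N,2\sqrt N]$, so the data lie in a set of measure $N^C2^{\tau N/4}$. Their marginal density is therefore at least $e^{-\tau N}$, except with exponentially small probability. The posterior is then at most $e^{\tau N}\mu_j$, and Lemma 6 puts both means within $\epsilon\sqrt N$ of $U_j$. As in (17), their projections on $U_j$ differ by $O(1)$ in mean square. This proves (19).

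Let $\mathcal G_j$ be the event $|m_j^\circ-\phi_j(\Gamma_j(m_j^\circ))|\le\epsilon_1\sqrt N/2$, which is decided by the opening of the stage. The pinnings made during the stage change this residual by at most $\sqrt{\tau N}$. So on $\mathcal G_j$, Lemma 7(ii) provides fixed points throughout the stage, all within $\epsilon_0\sqrt N/2$ of $m_j^\circ$. Call the first and last $\hat m_{\mathrm{start}}$ and $\hat m_{\mathrm{end}}$.

Put $\tilde r=|m_{j+1}-\phi_{j+1}(\Gamma_j(m_{j+1}))|$. By (17), $\mathbb E\tilde r^2\le C\omega^8$. With (19), except with probability $C\omega^8/N$ we have both $\tilde r\le\epsilon\sqrt N$ and $|m_{j+1}-m_j^\circ|\le3\epsilon\sqrt N$. As $\epsilon$ is small, these imply $\mathcal G_j$. By Lemma 7(ii) they also imply $|m_{j+1}-\hat m_{\mathrm{end}}|\le C\tilde r$. All distances are at most $2\sqrt N$, so

$$\Pr(\mathcal G_j^c)\le C\omega^8/N,\qquad\mathbb E\big[1_{\mathcal G_j}|m_{j+1}-\hat m_{\mathrm{end}}|^2\big]\le C\omega^8.\tag{20}$$

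By Jensen's inequality, the second bound also holds for the conditional mean just before stage $j+1$ opens. If $j\ge1$, then (18) gives $\mathbb E[1_{\mathcal G_j}|m_j-\hat m_{\mathrm{start}}|^2]\le C\omega^8$. Together with (17) and the first bound in (20), this gives $\mathbb Er_j^2\le C\omega^8$. The induction has boundedly many steps, so the constants stay bounded.

*Stage $0$.* Let $w$ be its $d=2k$ measurements. Put $\bar m(w)=\hat m_{\mathrm{start}}$ on $\mathcal G_0$, and $\bar m(w)=0$ otherwise. Neither depends on $I$. Pinning $I$ gives $\hat m_{\mathrm{start}}$ a residual of at most $2\sqrt{|I|}$, so $|\hat m_{\mathrm{end}}-\hat m_{\mathrm{start}}|\le C\sqrt{|I|}$ by Lemma 7(ii). Now (20) for $j=0$ and Jensen's inequality complete the proof. ∎

**Proof of Theorem 2.** Work on the event of Proposition 1, and suppose that $b$ $\frac14$-simulates $\pi_t$. Let $I$ contain one unit from each group. Let $y=y(x_I)$ copy the value of that unit to its whole group, with zeros on the hidden units.

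Under $\pi_t$, a given group fails to be unanimous with probability at most $\sum_{0<l<t}\binom tle^{-2l(t-l)}=o(1)$. Under $\mu_{W,b}$ we therefore have

$$\mathbb E[y\cdot x]\ge(1/2-o(1))\,n.\tag{21}$$

Since $t\ge\log^5N$, Proposition 1 gives

$$\mathbb E[y\cdot x]\le\mathbb E[y\cdot\bar m(w)]+C\sqrt{n(t+\log^8N)}=\mathbb E[y\cdot\bar m(w)]+o(n).$$

For fixed $w$ and uniform $x_I$, Hoeffding's inequality bounds the probability of $y\cdot\bar m(w)>n/10$ by $e^{-t/200}$. Under $\pi_t$ the vector $x_I$ is uniform, so its actual law is dominated by the uniform law after removing mass at most $1/4$. Given $x_I$, the density of $w$ is at most $1$. Also $w\in[-2\sqrt N,2\sqrt N]^d$ with probability $1-o(1)$. Hence

$$\Pr\big(y\cdot\bar m(w)>n/10\big)\le\tfrac14+(4\sqrt N)^de^{-t/200}+o(1)=\tfrac14+o(1).$$

It follows that $\mathbb E[y\cdot x]\le(0.35+o(1))\,n$, contradicting (21). ∎

**Proof of Corollary 1.** Theorem 1 covers $g\ge1$. For $g<1$, take the targets $\pi_t$ with $B=1$ and $\varepsilon=1/4$. Any width $N\ge t^2$ that is polynomial in $t$ satisfies $t\ge\log^5N$ for large $t$. By Theorem 2, the probability of success tends to zero. ∎
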